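# Nonsense associations at every level: exact results for Gaussian Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependence within two independent random vectors can inflate or deflate the asymptotic variance of their sample correlation. We ask when the usual test of association errs in one direction at *every* sample size and *every* significance level. For Gaussian vectors with commuting covariance matrices we find the exact law of the sample correlation, and show that it depends on the two spectra through a single random ratio. If the spectra are similarly ordered, the squared correlation has its usual Beta law with a random number of degrees of freedom added to the numerator. If they are oppositely ordered, the degrees of freedom are added to the denominator. The test is thus always anticonservative in the first case and always conservative in the second. The distortion is monotone in the strength of dependence, and we determine it up to dimension-free constants. For unordered spectra we give a necessary and sufficient condition for asymptotic validity.

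## 1. Introduction

Since Yule [17] it has been known that two independent series can appear strongly correlated when each is autocorrelated. The effect is usually measured by a variance, or by the corresponding effective sample size [1, 4, 6]. Bhattacharya, Mukherjee and Ogburn [2] studied it for Markov random fields and found that the variance can move in either direction. Their Theorem 7 concerns a Gaussian regressor and error with common eigenvectors and eigenvalues $f(i/n)$ and $g(i/n)$. It states that naive ordinary least squares (OLS) inference is asymptotically valid exactly when $\int fg\le\int f\int g$. They observe that for monotone $f$ and $g$ this is decided by whether the two move in the same direction.

Exact results have concentrated on two processes with the *same* covariance. Ernst, Shepp and Wyner [9] computed the variance for Wiener processes, and Ernst, Rogers and Zhou [8] computed higher moments. Ernst and Huang [7] obtained finite-sample moments and rates of normal approximation for AR(1) series. Most recently, Pillai [14] expressed the density for a common covariance as an integral transform. His reduction uses the rotation invariance of the $2\times2$ scatter matrix, which is lost when the covariances differ. In another direction, Zhang, Ding, Zhou and Wang [18] proved Berry–Esseen bounds for the OLS $t$ statistic with independently sampled regressors and correlated errors.

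In this paper we ask whether the ordering observed in [2] governs the test itself, with no passage to a limit. A variance comparison cannot settle this, because the sample correlation need not be close to normal even in large samples. To our knowledge the question has not been considered before.

The answer is yes. We obtain the exact density (Theorem 1), two Beta mixture representations (Theorem 2), monotonicity in the strength of dependence (Theorem 3), and matching bounds on the distortion (Theorem 4). As a consequence, two positively dependent Gaussian fields on the same graph always make the test reject too often, while fields on a graph and on its complement always make it reject too rarely. Finally, Theorem 6 extends the criterion of [2] to arbitrary spectra, where a comparison of traces no longer suffices.

## 2. Setting

Let $\mathbf X,\mathbf Y\in\mathbb R^n$ be independent Gaussian vectors with covariances $\Sigma_X,\Sigma_Y$. Let $J$ be an orthogonal projection of rank $d\ge2$ that annihilates their means, and put
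$$\rho=\frac{\langle J\mathbf X,J\mathbf Y\rangle}{\|J\mathbf X\|\,\|J\mathbf Y\|},\qquad c=\frac{d-1}2 .$$
The sample correlation corresponds to $J=I-\mathbf 1\mathbf 1^\top/n$ and $d=n-1$. Other choices of $J$ adjust for other fixed covariates.

**Assumption 1.** The matrices $J\Sigma_XJ$ and $J\Sigma_YJ$ commute and are positive definite on the range of $J$.

We assume this throughout. It holds for every nonsingular common covariance. Write $\lambda,\mu\in(0,\infty)^d$ for the eigenvalues in a common eigenbasis. In that basis $J\mathbf X$ and $J\mathbf Y$ have covariances $\operatorname{diag}\lambda$ and $\operatorname{diag}\mu$.

For i.i.d. data $\rho^2\sim\mathrm{Beta}(\frac12,c)$, so $\rho$ has density
$$p_0(r)=(1-r^2)^{c-1}/\mathrm B(\tfrac12,c).$$
For $\alpha\in(0,1)$ let $r_\alpha$ be the two-sided critical value under $p_0$. The type I error of the naive test is
$$\pi_\alpha=\pi_\alpha(\lambda,\mu)=\mathbb P(|\rho|>r_\alpha).$$
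If $\mathbf Y$ is the error in a regression on $\mathbf X$ and the fixed covariates, the centered $t$ statistic of the slope is $\sqrt{d-1}\,\rho/\sqrt{1-\rho^2}$. Hence $1-\pi_\alpha$ is also the coverage of the naive OLS interval.

Let $Z_0,Z_1,\dots,Z_d$ be i.i.d. standard normal, and define
$$\Delta=\frac{d\sum\lambda_i\mu_i}{\sum\lambda_i\sum\mu_i}-1,\qquad R=\frac{\sum Z_i^2\ \sum\lambda_i\mu_iZ_i^2}{\sum\lambda_iZ_i^2\ \sum\mu_iZ_i^2},$$
with sums over $1\le i\le d$. Here $1+\Delta$ is the finite version of the variance ratio in [2], and $R$ is the same ratio with random weights. Expanding the numerator gives
$$R-1=\frac{\sum_{i<j}(\lambda_i-\lambda_j)(\mu_i-\mu_j)Z_i^2Z_j^2}{\sum\lambda_iZ_i^2\ \sum\mu_iZ_i^2}.\tag{2.1}$$
We call the spectra *aligned* if all products $(\lambda_i-\lambda_j)(\mu_i-\mu_j)$ are nonnegative, and *opposed* if all are nonpositive. In these cases $R\ge1$ and $R\le1$ respectively.

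We write $(a)_k$ for the rising factorial and $F={}_2F_1$. Proofs are in Section 5.

## 3. Results for finite samples

### 3.1. The exact law

**Theorem 1.** *The density of $\rho$ on $(-1,1)$ is $p_0(r)\ell(r)$, where*
$$\ell(r)=\mathbb E\Big[R^{d/2}\,F\Big(\frac d2,\frac d2;\,c;\,(1-R)(1-r^2)\Big)\Big].\tag{3.1}$$
*If $\lambda$ or $\mu$ is constant, then $\pi_\alpha=\alpha$ for all $\alpha$. Otherwise $\pi_\alpha=\alpha$ for at most finitely many $\alpha$.*

Exactness when one vector is spherical is classical. For a common covariance, the fact that exactness at all levels forces sphericity also follows from [13, Proposition 1].

### 3.2. Ordered spectra

We now state the main result.

**Theorem 2.**

*(i) If the spectra are aligned, there is a random integer $K\ge0$ such that $\rho^2$ has the mixture law*
$$\rho^2\sim\mathrm{Beta}\big(\tfrac12+K,\ c\big).$$

*(ii) If the spectra are opposed, then*
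$$\rho^2\sim\mathrm{Beta}\big(\tfrac12,\ c+K\big),\qquad \mathbb P(K=k\mid R)=\frac{(d/2)_k}{k!}R^{d/2}(1-R)^k .$$

*If neither spectrum is constant, then for every $\alpha\in(0,1)$ we have $\pi_\alpha>\alpha$ in case (i) and $\pi_\alpha<\alpha$ in case (ii).*

For i.i.d. normal pairs that really are correlated, $\rho^2$ is also a mixture of the form (i) [10, 11]. Aligned dependence therefore imitates a true association closely. For example, $\ell$ increases with $|r|$, so the naive $p$-value has a decreasing density. In case (ii) the effective sample size has an exact meaning: the sample correlation is distributed as that of $n+2K$ i.i.d. pairs.

Part (ii) follows quickly from (3.1). Part (i) needs a separate argument, since the integrand in (3.1) is negative for large $R$. The same argument shows that stronger dependence produces a larger distortion.

**Theorem 3.** *Let $\mu_i$ be nonincreasing in $i$, let $\lambda'\in(0,\infty)^d$, and let $\alpha\in(0,1)$.*

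*(i) If $\lambda_i$ and $\lambda_i'/\lambda_i$ are nonincreasing, then $\pi_\alpha(\lambda',\mu)\ge\pi_\alpha(\lambda,\mu)$.*

*(ii) If $\lambda_i$ and $\lambda_i'/\lambda_i$ are nondecreasing, then $\pi_\alpha(\lambda',\mu)\le\pi_\alpha(\lambda,\mu)$.*

*Both inequalities are strict unless $\mu$ or $\lambda'/\lambda$ is constant.*

The size of the distortion is determined by $\Delta$, whatever the dimension and however uneven the eigenvalues.

**Theorem 4.** *For each $\alpha\in(0,1)$ there is $\epsilon_\alpha>0$ such that, for all $d\ge2$ and all aligned or opposed spectra,*
$$\epsilon_\alpha\min(1,|\Delta|)\ \le\ |\pi_\alpha-\alpha|\ \le\ d_{\rm TV}(p_0\ell,\,p_0)\ \le\ 2|\Delta|.$$

Along any sequence of ordered spectra, asymptotic exactness at one level is therefore equivalent to convergence in total variation, and to $\Delta\to0$.

### 3.3. Markov random fields

For a simple graph $\mathbb G$ on $n\ge3$ vertices and $\beta>0$, let $\mathbb P_{\beta,\mathbb G}$ be the Gaussian field with density proportional to
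$$\exp\Big(-\frac12\sum_ix_i^2-\frac\beta2\sum_{\{i,j\}\in E(\mathbb G)}(x_i-x_j)^2\Big).$$
All its correlations are nonnegative. Let $\rho$ be the ordinary sample correlation.

**Corollary 5.** *Suppose $\mathbb G$ is neither empty nor complete, and let $\alpha\in(0,1)$.*

*(i) If $\mathbf X\sim\mathbb P_{\beta_1,\mathbb G}$ and $\mathbf Y\sim\mathbb P_{\beta_2,\mathbb G}$, then $\pi_\alpha>\alpha$, and $\pi_\alpha$ is strictly increasing in each $\beta_j$.*

*(ii) If instead $\mathbf Y\sim\mathbb P_{\beta_2,\mathbb G^c}$, where $\mathbb G^c$ is the complement, then $\pi_\alpha<\alpha$, and $\pi_\alpha$ is strictly decreasing in each $\beta_j$.*

*(iii) If $\mathbb G$ is $D$-regular, $\mathbf X\sim\mathbb P_{\beta_1/D,\mathbb G}$ and $\mathbf Y\sim\mathbb P_{\beta_2/D,\mathbb G}$, then*
$$\pi_\alpha-\alpha\asymp\frac1D-\frac1{n-1},$$
*with constants depending only on $\alpha,\beta_1,\beta_2$.*

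For Ising models, [2] found inflation on lattices and no asymptotic effect on the correlation for dense regular graphs. Part (iii) describes the whole transition between these regimes for Gaussian fields. Up to constants, the geometry of the graph plays no role.

## 4. Results for general spectra

Without an ordering, $R$ still acts approximately as a random variance. Let $z_\alpha$ satisfy $\mathbb P(|Z_0|>z_\alpha)=\alpha$.

**Theorem 6.** *There is $C_\alpha$, depending only on $\alpha$, such that for all $d,\lambda,\mu$,*
$$\big|\pi_\alpha-\mathbb P(\sqrt R\,|Z_0|>z_\alpha)\big|\le C_\alpha d^{-1/2}.$$
*Consequently, along any sequence with $d\to\infty$, we have $\limsup\pi_\alpha\le\alpha$ for every $\alpha$ if and only if $(R-1)_+\to0$ in probability.*

If $\lambda_i=f(i/d)$ and $\mu_i=g(i/d)$ with $f,g$ continuous and positive, then $R\to\int fg/(\int f\int g)$ in probability, and we recover the criterion of [2].

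In general $R$ cannot be replaced by $1+\Delta$. Take $d$ odd and $\lambda_1=\mu_1=\sqrt d/2$. Let the remaining pairs $(\lambda_i,\mu_i)$ equal $(1,1/d)$ and $(1/d,1)$ in equal numbers. Then $\Delta\to0$, but $R\to Z_1^2$ in probability. Thus $\pi_\alpha\to\mathbb P(|Z_0Z_1|>z_\alpha)$, which exceeds $\alpha$ for all small $\alpha$.

## 5. Proofs

Let $U,V$ be the directions of $J\mathbf X,J\mathbf Y$ in the common eigenbasis, so that $\rho=\langle U,V\rangle$. With respect to the uniform law on the sphere, $U$ has the angular Gaussian density [16]
$$f_\lambda(u)=\prod_i\lambda_i^{-1/2}\Big(\sum_iu_i^2/\lambda_i\Big)^{-d/2}.$$
Let $\mathbb E_r$ denote the rotation-invariant average over unit vectors $u,v$ with $\langle u,v\rangle=r$. Then $\rho$ has density $p_0\ell$, where
$$\ell(r)=\mathbb E_r[f_\lambda(u)f_\mu(v)].\tag{5.1}$$

Put $G(z)=F(-\frac12,-\frac12;c;z)$, so that $G(0)=1$. Euler's transformation and Euler's integral give, for $z<1$ and $\zeta\sim\mathrm{Beta}(\frac12,\frac d2)$,
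$$F\big(\tfrac d2,\tfrac d2;c;z\big)=(1-z)^{-(d+1)/2}G(z),\qquad G'(z)=\frac1{4c}\,\mathbb E(1-z\zeta)^{-1/2}.\tag{5.2}$$

We need two lemmas, which are proved in the Appendix. Let $H_m(z)=\sum_{k\geq0}z^k/((m)_kk!)$. Let $w=(w_i)$ be the squared coordinates of a uniform unit vector in $\mathbb R^d$. For $a,b\in\mathbb R^d$ write
$$\bar a=\sum w_ia_i,\qquad\bar b=\sum w_ib_i,\qquad\kappa=\sum w_ia_ib_i-\bar a\bar b.$$

**Lemma 7.** *For $a,b\in\mathbb R^d$ and $|r|<1$,*
$$\mathbb E_r\exp\Big(\sum_i(a_iu_i^2+b_iv_i^2)\Big)=\mathbb E\big[e^{\bar a+\bar b}H_c\big(-\kappa(1-r^2)\big)\big].$$

**Lemma 8.** *Put $x_k=\sum_{i\le k}u_i^2$, $y_k=\sum_{i\le k}v_i^2$ and $z_k=\sum_{i\le k}u_iv_i$. Let $\Pi$ be a monomial in $x_1,y_1,\dots,x_d,y_d$, and let $1\le j\le d$. Then*
$$\mathbb E_r\Pi\qquad\text{and}\qquad\frac{\mathbb E_r[(z_j-rx_j)\Pi]}{1-r^2}$$
*are polynomials in $r$ with nonnegative coefficients.*

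### 5.1. Proof of Theorem 1

Take $a_i=1/\lambda_i$ and $b_i=1/\mu_i$. In each factor of (5.1) use
$$q^{-d/2}=\Gamma(d/2)^{-1}\int_0^\infty x^{d/2-1}e^{-xq}\,dx.$$
Lemma 7, applied to $(-xa,-yb)$, gives
$$\ell(r)=\frac{\prod\sqrt{a_ib_i}}{\Gamma(d/2)^2}\int_0^\infty\!\!\int_0^\infty(xy)^{d/2-1}\,\mathbb E\big[e^{-x\bar a-y\bar b}H_c(-xy\kappa(1-r^2))\big]\,dx\,dy .$$
For $r$ near $1$ we have $|\kappa|(1-r^2)\le\bar a\bar b/2$ for all $w$, so termwise integration converges absolutely. With $\widetilde R=\sum w_ia_ib_i/(\bar a\bar b)$, it yields
$$\ell(r)=\mathbb E\Big[\frac{\prod\sqrt{a_ib_i}}{(\sum w_ia_ib_i)^{d/2}}\ \widetilde R^{d/2}F\big(\tfrac d2,\tfrac d2;c;(1-\widetilde R)(1-r^2)\big)\Big].$$
The first factor is the angular Gaussian density with variances $\lambda_i\mu_i$. We may remove it by substituting $w_i=\lambda_i\mu_iZ_i^2/\sum_j\lambda_j\mu_jZ_j^2$, and this substitution turns $\widetilde R$ into $R$. So (3.1) holds for $r$ near $1$.

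Both sides of (3.1) are real analytic on $(-1,1)$. For the left side, write $v=ru+\sqrt{1-r^2}\,u'$ in (5.1), with $(u,u')$ a uniform orthonormal pair. For the right side, note that $R$ lies in a compact subset of $(0,\infty)$. Hence (3.1) holds for all $r$.

If one spectrum is constant, then $R=1$ and $\ell\equiv1$. Conversely, suppose $\ell\equiv1$. The coefficient of $(1-r^2)^2$ in (3.1) is a positive multiple of $\mathbb E[R^{d/2}(1-R)^2]$, so $R=1$ almost surely. By (2.1), all products $(\lambda_i-\lambda_j)(\mu_i-\mu_j)$ vanish. If $\lambda_i\ne\lambda_j$ for some pair, then $\mu_i=\mu_j$, and every $\lambda_k$ differs from $\lambda_i$ or $\lambda_j$. Hence $\mu$ is constant.

Finally, with $r_\alpha=\cos\theta$, the difference $\pi_\alpha-\alpha$ is a constant multiple of
$$\int_0^\theta(\ell(\cos\phi)-1)\sin^{d-2}\phi\,d\phi.$$
By (3.1) this is analytic in a neighborhood of $[0,\pi/2]$. It has finitely many zeros there unless $\ell\equiv1$. ∎

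### 5.2. Proof of Theorem 2

(i) Relabel so that both spectra are nonincreasing, and put $a_i=1/\lambda_i$. On the sphere,
$$\sum_ia_iu_i^2=a_d-\sum_{k<d}(a_{k+1}-a_k)x_k .$$
The differences $a_{k+1}-a_k$ are nonnegative and have sum less than $a_d$. The same holds for $\mu$. The binomial series therefore gives
$$f_\lambda(u)f_\mu(v)=\sum_\Pi c_\Pi\Pi,\qquad c_\Pi\ge0,\qquad\sum_\Pi c_\Pi<\infty,\tag{5.3}$$
where $\Pi$ runs over the monomials of Lemma 8. The coefficients of each polynomial $\mathbb E_r\Pi$ are nonnegative, and they sum to at most $1$ because $\Pi\le1$. Since $\ell$ is even, we obtain $\ell(r)=\sum_k\ell_kr^{2k}$ with all $\ell_k\ge0$.

Under the density proportional to $r^{2k}p_0(r)$, the square has law $\mathrm{Beta}(\frac12+k,c)$. This proves the representation, with
$$\mathbb P(K=0)=\ell(0).\tag{5.4}$$

(ii) Here $0<R\le1$, so the hypergeometric series in (3.1) converges and has nonnegative terms. The function $(1-r^2)^kp_0(r)$ has integral $(c)_k/(d/2)_k$, and after normalization it corresponds to $\mathrm{Beta}(\frac12,c+k)$. The weight of this component is thus $\mathbb E[(d/2)_kR^{d/2}(1-R)^k/k!]$, as claimed.

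Beta laws increase strictly in stochastic order with their first parameter and decrease strictly with their second. If neither spectrum is constant, Theorem 1 shows that $\mathbb P(K\ge1)>0$. This gives the strict inequalities. ∎

### 5.3. Proof of Theorem 3

If $\mu$ or $\lambda'/\lambda$ is constant, the two laws coincide, so assume that neither is. Define $R'$ from $(\lambda',\mu)$ using the same $Z_i$. The quotient $R'/R$ has the form of $R$, with weights $\lambda_iZ_i^2$ and spectra $(\lambda'/\lambda,\mu)$. By (2.1), almost surely $R'>R$ in case (i) and $R'<R$ in case (ii).

In case (ii) both pairs of spectra are opposed. The negative binomial law in Theorem 2(ii) is strictly stochastically decreasing in $R$, and the claim follows.

In case (i) put $h_i=\frac12\log(\lambda_i'/\lambda_i)$. For $0\le t\le1$, multiply the $i$th coordinate of $J\mathbf X$ by $e^{th_i}$. The resulting spectrum $\lambda(t)$ is nonincreasing. The resulting direction $U$ and correlation $\rho_t$ satisfy
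$$\frac{d\rho_t}{dt}=\sum_ih_i(U_iV_i-\rho_tU_i^2)=\sum_{k<d}(h_k-h_{k+1})(z_k-\rho_tx_k),$$
where $x_k,z_k$ are evaluated at $(U,V)$. For smooth $\varphi$ we therefore have
$$\mathbb E\varphi(\rho_1)-\mathbb E\varphi(\rho_0)=\int_{-1}^1\varphi'(r)p_0(r)\Psi(r)\,dr,$$
where
$$\Psi(r)=\sum_{k<d}(h_k-h_{k+1})\int_0^1\mathbb E_r\big[(z_k-rx_k)f_{\lambda(t)}(u)f_\mu(v)\big]\,dt.$$
It follows that
$$\mathbb P(\rho_1>r)-\mathbb P(\rho_0>r)=p_0(r)\Psi(r).$$

By (5.3) and Lemma 8, $\Psi(r)/(1-r^2)$ is a convergent sum of polynomials with nonnegative coefficients. So on $(0,1)$ the function $\Psi$ is either everywhere positive or identically zero. If it were zero, the symmetric variables $\rho_0,\rho_1$ would have the same law. Letting $r\to1$ in (3.1) would then give $\mathbb ER^{d/2}=\mathbb E(R')^{d/2}$, contradicting $R'>R$. ∎

### 5.4. Proof of Theorem 4

The middle inequality is immediate. Normalize $\sum\lambda_i=\sum\mu_i=1$, and relabel so that $\lambda$ is nonincreasing and $\mu$ is monotone.

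*Upper bound.* Put $\tilde\lambda_i=\mathbb EU_i^2$ and $\tilde\mu_i=\mathbb EV_i^2$. By sign symmetry, $\mathbb E\rho^2=\sum\tilde\lambda_i\tilde\mu_i$. The identity $1/q=\int_0^\infty e^{-sq}ds$ gives
$$\tilde\lambda_i=\int_0^\infty\frac{\lambda_i}{1+2s\lambda_i}\prod_j(1+2s\lambda_j)^{-1/2}\,ds.$$
Thus $\tilde\lambda_i$ is nonincreasing and $\tilde\lambda_i/\lambda_i$ is nondecreasing, as is known from [5]. Consequently
$$\frac kd\le\sum_{i\le k}\tilde\lambda_i\le\sum_{i\le k}\lambda_i .$$
The same holds for $\mu$, with the inequalities reversed if $\mu$ is nondecreasing. For aligned spectra, summation by parts gives
$$\frac1d\le\sum\tilde\lambda_i\tilde\mu_i\le\sum\lambda_i\tilde\mu_i\le\sum\lambda_i\mu_i,$$
and for opposed spectra it gives the reverse chain. In both cases $|d\,\mathbb E\rho^2-1|\le|\Delta|$.

In the aligned case, Theorem 2 now yields
$$|\Delta|\ge\mathbb E\frac{2K(d-1)}{d+2K}\ge\frac12\mathbb P(K\ge1)\ge\frac12d_{\rm TV}.$$
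In the opposed case it yields $|\Delta|\ge\mathbb E[2K/(d+2K)]$. The density ratio of $\mathrm{Beta}(\frac12,c+k)$ to $\mathrm{Beta}(\frac12,c)$ is at most $(c+\frac12)_k/(c)_k\le(c+k)/c$. Their total variation distance is therefore at most $k/(c+k)\le4k/(d+2k)$. Averaging over $K$ completes the upper bound.

*Lower bound.* Assume $\Delta\ne0$. Let $N$ be the absolute value of the numerator in (2.1), and let $M$ be the denominator. All terms of the numerator have the same sign, so Gaussian moments give
$$\mathbb EN=|\Delta|,\qquad\mathbb EN^2\le9\Delta^2,\qquad\mathbb E[NM]\le15|\Delta|.$$
By the Cauchy–Schwarz inequality,
$$\eta:=\mathbb E\frac N{N+M}\ge\frac{(\mathbb EN)^2}{\mathbb E[N(N+M)]}\ge\frac{\min(1,|\Delta|)}{24}.\tag{5.5}$$

Put $\omega_k=r_\alpha(1-r_\alpha^2)^{c+k}/\mathrm B(\frac12,c+k)$. As $d\to\infty$, we have $dr_\alpha^2\to z_\alpha^2$ and $\mathrm B(\frac12,c+k)\le\mathrm B(\frac12,c)\sim\sqrt{2\pi/d}$. Hence there is $\omega>0$, depending only on $\alpha$, such that $\omega_k\ge\omega$ for all $d\ge2$ and $0\le k\le d$. Write $T(a,b)=\mathbb P(\mathrm{Beta}(a,b)>r_\alpha^2)$. The recurrences for the incomplete Beta function give
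$$T(\tfrac32,c)-T(\tfrac12,c)=2\omega_0,\qquad T(\tfrac12,c+k)-T(\tfrac12,c+k+1)=\frac{\omega_k}{c+k}.$$

In the aligned case $R\ge1$, and $G\le1$ on $(-\infty,0]$ by (5.2). So (5.4) gives
$$\mathbb P(K=0)=\mathbb E[R^{-1/2}G(1-R)]\le\mathbb ER^{-1/2}.$$
Therefore
$$\pi_\alpha-\alpha\ge2\omega\,\mathbb P(K\ge1)\ge\omega\,\mathbb E(1-R^{-1})=\omega\eta.$$

In the opposed case,
$$\alpha-\pi_\alpha\ge\frac\omega2\,\mathbb E\min(K/d,1)\ge\frac\omega2\,\mathbb E\big[1-(1-1/d)^K\big].$$
The negative binomial generating function and Bernoulli's inequality give
$$\mathbb E\big[(1-1/d)^K\mid R\big]=\Big(1+\frac{1-R}{dR}\Big)^{-d/2}\le\Big(1+\frac{1-R}2\Big)^{-1}\le1-\frac{1-R}3 .$$
Since $1-R=N/M$, we get $\alpha-\pi_\alpha\ge\omega\eta/6$. In both cases (5.5) finishes the proof. ∎

### 5.5. Proof of Corollary 5

Let $L$ be the Laplacian of $\mathbb G$, with eigenvalues $\theta_1,\dots,\theta_d$ on $\mathbf 1^\perp$. The field $\mathbb P_{\beta,\mathbb G}$ has covariance $(I+\beta L)^{-1}$, and hence spectrum $(1+\beta\theta_i)^{-1}$. The Laplacian of $\mathbb G^c$ is $nJ-L$, with eigenvalues $n-\theta_i$. The $\theta_i$ are all equal only when $L$ is a multiple of $J$, that is, when $\mathbb G$ is empty or complete. For $\beta'>\beta$, the ratio $(1+\beta\theta)/(1+\beta'\theta)$ is strictly decreasing in $\theta$. Parts (i) and (ii) now follow from Theorems 2 and 3.

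In (iii) we have $\theta_i/D\in[0,2]$, $\sum\theta_i=nD$ and $\sum\theta_i^2=nD(D+1)$. Hence
$$\Delta=\frac{\sum_{i<j}(\lambda_i-\lambda_j)(\mu_i-\mu_j)}{\sum\lambda_i\sum\mu_i}\asymp\frac{\sum_{i<j}(\theta_i-\theta_j)^2}{d^2D^2}=\frac n{n-1}\Big(\frac1D-\frac1{n-1}\Big),$$
and Theorem 4 applies. ∎

### 5.6. Proof of Theorem 6

Constants in this proof depend only on $\alpha$. Let $t_d$ be an independent Student variable with $d$ degrees of freedom. Given $R$, the variable $\sqrt{R/d}\,t_d$ has density
$$k_R(s)=\frac{R^{-1/2}(1+s^2/R)^{-(d+1)/2}}{\mathrm B(\frac12,\frac d2)}.$$
By (3.1), (5.2) and a change of variables, $\rho/\sqrt{1-\rho^2}$ has density
$$\frac{\mathrm B(\frac12,\frac d2)}{\mathrm B(\frac12,c)}\sqrt{1+s^2}\ \ \mathbb E\Big[k_R(s)\,G\Big(\frac{1-R}{1+s^2}\Big)\Big].\tag{5.6}$$
The acceptance region is $|s|\le s_\alpha$, where $\sqrt d\,s_\alpha=z_\alpha+O(1/d)$. On it, the factor in front of the expectation is $1+O(1/d)$, and
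$$\int_{|s|\le s_\alpha}k_R(s)\,ds\le\min(1,CR^{-1/2}).$$

For $0\le z<1$, (5.2) gives $|G(z)-1|\le C/d$. For $z<0$, the bounds $(1+y)^{-1/2}\le y^{-2/5}$ and $\mathbb E\zeta^{-2/5}\le Cd^{2/5}$ give $|G(z)-1|\le C(|z|/d)^{3/5}$. Integrating (5.6), we find
$$\big|\pi_\alpha-\mathbb P(\sqrt R\,|t_d|>\sqrt d\,s_\alpha)\big|\le\frac Cd+\frac C{\sqrt d}\,\mathbb E(R/d)^{1/10}.$$

Normalize $\sum\lambda_i=\sum\mu_i=1$. Then $R/d$ is the product of the four factors
$$d^{-1}\sum Z_i^2,\qquad\sum\lambda_i\mu_iZ_i^2,\qquad\Big(\sum\lambda_iZ_i^2\Big)^{-1},\qquad\Big(\sum\mu_iZ_i^2\Big)^{-1}.$$
By Jensen's inequality, the moments of order $2/5$ are at most $1$ for the first two, and at most $\mathbb E|Z_1|^{-4/5}<\infty$ for the last two. Hölder's inequality gives $\mathbb E(R/d)^{1/10}\le C$.

The Kolmogorov distance between $z_\alpha t_d/(\sqrt d\,s_\alpha)$ and $Z_0$ is $O(1/d)$. Applying this conditionally on $R$ proves the bound.

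Sufficiency of $(R-1)_+\to0$ follows at once. If that condition fails, then $\mathbb P(R>1+\epsilon)\ge\epsilon$ along a subsequence, for some $\epsilon>0$. Hence
$$\limsup\pi_\alpha\ge\epsilon\,\mathbb P\big(|Z_0|>z_\alpha/\sqrt{1+\epsilon}\big),$$
which exceeds $\alpha$ for all small $\alpha$. ∎

## 6. Conclusion

For Gaussian fields with common eigenvectors, the ordering rule that [2] observed for limiting variances holds for the entire finite-sample distribution. Our proofs use both Gaussianity and commutation, and they make no claim about Ising models. A natural next question is whether, for arbitrary eigenvectors, the type I error always lies between its values for the opposed and aligned arrangements of the same two spectra.

## Appendix

**Proof of Lemma 7.** We use Laplace transforms on positive definite matrices, as in Herz [12], together with the classical Dirichlet average identity [3]
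$$\prod_iq_i^{-1/2}=\mathbb E\Big(\sum_iw_iq_i\Big)^{-d/2},\qquad q_i>0.\tag{A.1}$$
This identity just says that the angular Gaussian density integrates to one.

Let $\nu$ be the image of $\pi^{-d}\,d\xi\,d\xi'$ under the map sending $\xi,\xi'\in\mathbb R^d$ to their $2\times2$ Gram matrix $W$. A standard Wishart determinant of this size is a product of independent $\chi^2_d$ and $\chi^2_{d-1}$ variables [15, Chapter 3]. So for positive definite $S$,
$$\int e^{-\operatorname{tr}SW}(\det W)^k\,d\nu=(d/2)_k(c)_k(\det S)^{-d/2-k}.\tag{A.2}$$

Let $\Phi(W)$ be the invariant average of $\exp\sum(a_i\xi_i^2+b_i\xi_i'^2)$ over pairs with Gram matrix $W$. Put $\Lambda_i=\operatorname{diag}(a_i,b_i)$ and $\bar\Lambda=\operatorname{diag}(\bar a,\bar b)$, and note that
$$\sum_iw_i\det(S-\Lambda_i)=\det(S-\bar\Lambda)+\kappa .$$
When the smallest eigenvalue of $S$ is large enough, Gaussian integration, (A.1), the binomial series and (A.2) give in turn
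$$\begin{aligned}\int e^{-\operatorname{tr}SW}\Phi(W)\,d\nu&=\prod_i\det(S-\Lambda_i)^{-1/2}=\mathbb E\big(\det(S-\bar\Lambda)+\kappa\big)^{-d/2}\\&=\mathbb E\sum_k\frac{(d/2)_k(-\kappa)^k}{k!}\det(S-\bar\Lambda)^{-d/2-k}\\&=\int e^{-\operatorname{tr}SW}\,\mathbb E\big[e^{\operatorname{tr}\bar\Lambda W}H_c(-\kappa\det W)\big]\,d\nu .\end{aligned}$$
All sums and integrals converge absolutely. By uniqueness of Laplace transforms and continuity, the two integrands agree for every positive definite $W$. Take $W=\begin{pmatrix}1&r\\r&1\end{pmatrix}$. ∎

**Proof of Lemma 8.** Write $W=\begin{pmatrix}x&z\\z&y\end{pmatrix}$. Let $\mathcal P$ be the set of polynomials in $x,y,z$ with nonnegative coefficients. Let $\mathcal M$ be the set of matrix polynomials
$$pW-\det(W)\operatorname{adj}(Q),\tag{A.3}$$
where $p\in\mathcal P$, $Q$ is symmetric with entries in $\mathcal P$, and $\operatorname{adj}$ is the adjugate. Both sets are closed under addition and under multiplication by elements of $\mathcal P$.

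*Step 1: an averaging operator.* Fix $0\le t\le\sigma$, let $\phi$ be uniform on $[0,2\pi)$, and put
$$A=\sigma I+t\begin{pmatrix}\cos\phi&\sin\phi\\\sin\phi&-\cos\phi\end{pmatrix},\qquad(\mathcal TP)(W)=\mathbb E\,P(W^{1/2}AW^{1/2}).$$
We claim that $\mathcal T$ preserves both $\mathcal P$ and $\mathcal M$.

For $C=\begin{pmatrix}\gamma_1&\gamma_3\\\gamma_3&\gamma_2\end{pmatrix}$ put $s=\operatorname{tr}CW$ and $\delta=s^2/4-\det C\det W$. Multiplying out $CW$ shows that
$$\delta=\tfrac14(\gamma_1x-\gamma_2y)^2+q,\qquad q=(\gamma_1z+\gamma_3y)(\gamma_2z+\gamma_3x).$$
Set $\psi_m=e^{\sigma s}H_m(t^2\delta)$ for $m=1,2$. The eigenvalues of $W^{1/2}CW^{1/2}$ are $s/2\pm\sqrt\delta$, so
$$\mathcal T(e^{\operatorname{tr}CW})=\mathbb E\,e^{\sigma s+2t\sqrt\delta\cos\phi}=\psi_1.\tag{A.4}$$
Differentiating in $C$, and using $H_1'=H_2$, gives
$$\mathcal T(We^{\operatorname{tr}CW})=\big(\sigma\psi_1+\tfrac12t^2s\psi_2\big)W-\det(W)\operatorname{adj}(t^2\psi_2C).\tag{A.5}$$

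Poisson's integral states that $H_k(h^2/4)=\mathbb Ee^{h\vartheta_k}$ for $k\geq1$, where $\vartheta_k$ has density proportional to $(1-\vartheta^2)^{k-3/2}$ on $[-1,1]$. Taylor expansion of $H_m$ in the increment $t^2q$ therefore gives
$$\psi_m=\sum_{k\ge0}\frac{(t^2q)^k}{(m)_kk!}\,\mathbb E\exp\big\{(\sigma+t\vartheta_{m+k})\gamma_1x+(\sigma-t\vartheta_{m+k})\gamma_2y+2\sigma\gamma_3z\big\}.$$
Since $\sigma\pm t\vartheta_{m+k}\ge0$, all Taylor coefficients of $\psi_m$ in the six variables are nonnegative. Also, the coefficient of each monomial in $\gamma$ is a polynomial in $x,y,z$.

Comparing coefficients of $\gamma$ in (A.4) and (A.5) now shows that $\mathcal Tp\in\mathcal P$ and $\mathcal T(pW)\in\mathcal M$ for every $p\in\mathcal P$. The adjugate is linear on $2\times2$ matrices, so
$$\mathcal T\big(\det(W)\operatorname{adj}Q\big)=(\sigma^2-t^2)\det(W)\operatorname{adj}(\mathcal TQ).$$
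This proves the claim.

*Step 2: induction on the number of coordinates.* Take a $d\times2$ standard Gaussian matrix. Let $W_k$ be the Gram matrix formed from its first $k$ rows, with entries $x_k,y_k,z_k$. For $k\ge2$ those rows form a matrix $OW_k^{1/2}$, where $O$ is uniform among $k\times2$ matrices with orthonormal columns and is independent of $W_k$. If $h^\top$ is the last row of $O$, then
$$W_{k-1}=W_k^{1/2}(I-hh^\top)W_k^{1/2}.$$
The vector $h$ is rotation invariant and $\|h\|\le1$. Given $\|h\|$, the matrix $I-hh^\top$ thus has the law of $A$, with $t=\|h\|^2/2$ and $\sigma=1-t$. By Step 1, the map $P\mapsto\mathbb E[P(W_{k-1})\mid W_k=W]$ preserves $\mathcal P$ and $\mathcal M$.

The sequence $(W_k)$ has independent increments, so we may integrate out $W_1,\dots,W_{d-1}$ in turn. Between these steps we multiply by the powers of $x_k,y_k$ that occur in $\Pi$. This gives
$$\mathbb E[\Pi\mid W_d=W]\in\mathcal P.$$
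Inserting the extra factor $W_j$ at stage $j$ sends $\mathcal P$ into $\mathcal M$, so also
$$\mathbb E[W_j\Pi\mid W_d=W]\in\mathcal M.$$

At $x=y=1$ and $z=r$, the continuous versions of these conditional expectations are the averages $\mathbb E_r$. The first assertion follows. For the second, write $\mathbb E_r[W_j\Pi]$ in the form (A.3). Its $(1,2)$ entry minus $r$ times its $(1,1)$ entry equals
$$\mathbb E_r[(z_j-rx_j)\Pi]=(1-r^2)(Q_{12}+rQ_{22}).\qquad∎$$
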